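# Which Graphs Make the LP Relaxation of the Many-Label Potts Problem Hard?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Průša and Werner reduced linear programming to the LP relaxation of the attractive Potts problem, on a graph built by the reduction. We ask what happens when the graph is prescribed and the number of labels is unrestricted. Up to a logarithmic factor, the answer depends on one parameter $\kappa$, which measures how far a connected graph is from having at most one cycle. Every nonempty polytope whose description size is at most a constant fraction of $\kappa$ is a scaled projection of the optimal set of a Potts relaxation on that graph. Conversely, every Potts relaxation on a graph with $n$ vertices is equivalent to a flow problem with $\kappa+1$ side constraints, and some polytope of size $(\kappa+1)\log_2 n+O(1)$ cannot be encoded in this way. In particular, systems of linear inequalities reduce in quadratic time to the relaxation on a cycle with one chord, and densely stored fractional set-partitioning systems reduce in linear time to the relaxation on $K_{2,m}$.

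**Keywords:** Potts model, uniform metric labeling, linear programming relaxation, universality, graph minors, network flow.

## 1 Introduction

The min-sum problem with attractive Potts costs, also called uniform metric labeling [8], is a basic model of discrete energy minimization. Many of its solvers rest on a natural LP relaxation [3,17]. Průša and Werner showed that the LP relaxation of the general min-sum problem is as hard as linear programming [13], and then carried this over to Potts costs with 3 labels [14]. Their journal paper [15] gives a linear-time reduction from linear programming to the Potts relaxation, and a quadratic one for planar graphs.

These reductions build a graph that imitates the input system of equations. In applications the graph is usually given, and it may be very simple. On trees the relaxation is exact [17]. If both the treewidth and the number of labels are bounded, it can be solved to high accuracy in nearly linear time [5]. One may therefore hope that a simple graph alone, such as a series-parallel graph or a graph with few cycles, makes the relaxation easy.

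We determine how far the hardness can be pushed in this direction when the number of labels may grow. For *every* connected graph, we find up to a logarithmic factor the largest size up to which all polytopes can be encoded on it (Corollary 4). The hardness part (Theorem 2) uses uniform edge weights and small integer unary costs. The converse (Theorem 3) allows arbitrary costs and labels. The transition is abrupt: the size is $O(\log n)$ for a cycle of length $n$, and one chord can raise it to $\Omega(n)$.

Hardness thus appears already on planar graphs of treewidth two (Theorems 6 and 7). On these particular graphs the non-relaxed problem is easy, because fixing the label of one vertex leaves a problem on a tree.

Some ingredients are known. Decomposing the relaxation into level sets of single labels underlies [8] and is related to [12]. Fractional partitions of trees into connected sets are studied in cooperative game theory [9]. Turning interval constraints on a cycle into a flow problem is an idea of [2]. Universality of a different thin family of linear programs, the $r\times c\times 3$ transportation problems, was proved in [4].

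## 2 Potts Problem and Its LP Relaxation

Let $G=(V,E)$ be a connected simple graph with $n$ vertices, and let $N_u$ be the set of neighbors of $u$. A *Potts problem on $G$* consists of a finite label set $K$, unary costs $g_u(k)\in\mathbb Q$ and rational weights $h_{uv}\ge0$. It asks to minimize $\sum_u g_u(k_u)+\sum_{uv\in E}h_{uv}[\![k_u\ne k_v]\!]$ over all labelings.

The *local marginal polytope* consists of the non-negative pseudomarginals satisfying

$$\sum_{k}\mu_u(k)=1,\qquad \sum_{\ell}\mu_{uv}(k,\ell)=\mu_u(k)\quad(v\in N_u),\tag{1}$$

where $\mu_{uv}(k,\ell)=\mu_{vu}(\ell,k)$. For Potts costs, the pairwise pseudomarginals can be minimized out [3,8]. The LP relaxation then minimizes

$$f(\mu)=\sum_{k\in K}\Big(\sum_{u\in V}g_u(k)\mu_u(k)+\frac12\sum_{uv\in E}h_{uv}\,|\mu_u(k)-\mu_v(k)|\Big)\tag{2}$$

over $\mu\in\mathbb R_+^{V\times K}$ with $\sum_k\mu_u(k)=1$ for all $u$. We use this form throughout.

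A set of vertices is *connected* if it is nonempty and induces a connected subgraph. The indicator vector of a set $S$ is $\mathbf 1_S$. A *block* is a bridge or a maximal 2-connected subgraph, and $|B|$ is the number of vertices of a block $B$.

## 3 Summary of Results

**Polytopes and Their Sizes.** Our inputs are systems

$$P=\{x\in\mathbb R^d\mid Ax=b,\ x\ge0\}\tag{3}$$

with integer data. As in [14], the *size* $L$ of the system is the sum of $\lceil\log_2(|a|+1)\rceil$ over the entries $a$ of $[A\,|\,b]$. We discard unused variables and equations $0=0$, and assume $L\ge1$. The problem LinIneq asks for a point of $P$ or the answer that none exists.

A Potts problem *encodes* a nonempty polytope $P$ if there are $\sigma>0$ and pairs $(u_i,k_i)\in V\times K$ such that

$$P=\{\sigma\,(\mu_{u_1}(k_1),\dots,\mu_{u_d}(k_d))\mid \mu\text{ is optimal for (2)}\}.$$

The *capacity* $\operatorname{cap}(G)$ is the largest $L\ge0$ such that every nonempty polytope given by a system of size at most $L$ is encoded by some Potts problem on $G$. The label set may depend on the polytope.

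**The Graph Parameter.** Two non-bridge edges are *in series* if they lie on exactly the same cycles. This equivalence relation splits the non-bridge edges into *series classes*. Let $s(G)$ be the size of a largest class, with $s(G)=1$ for a tree, and let $\beta(G)$ be the number of bridges. We define

$$\kappa(G)=n-\beta(G)-s(G).\tag{4}$$

Informally, $\kappa$ counts what remains after discounting the tree-like parts and one cycle. Some examples follow.

| Graph | $\kappa$ |
|---|---|
| at most one cycle | $0$ |
| cycle with a chord that splits it into arcs of lengths $p\le q$ | $p$ |
| $K_{2,m}$, $m\ge3$ | $m$ |
| $t$ triangles sharing one vertex | $2t-2$ |
| 3-edge-connected | $n-1$ |

**Existing Results.** We use the following theorem of Průša and Werner [13]. Part (b) is stated as [14, Theorem 3].

**Theorem 1.** *(a) If the set (3) is bounded, it is a scaled coordinate projection of a face of a local marginal polytope with 3 labels. The face, specified by setting some pseudomarginals to zero, can be computed in time $O(L)$.*

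*(b) LinIneq reduces in linear time to finding a point of such a face or deciding that it is empty.*

**Contributions.** Our two main theorems hold for every connected graph $G$. We write $\kappa=\kappa(G)$.

**Theorem 2.** *There is a constant $c$ with the following property. Given a system (3) of size $L$ with $P$ bounded, and a graph $G$ with $\kappa\ge cL$, one can construct in polynomial time a Potts problem on $G$ such that:*

- *it has $O(n)$ labels, all weights equal $2$, and its unary costs are integers with $|g_u(k)|\le|N_u|+1$;*
- *if $P\ne\emptyset$, the relaxation has optimal value zero and the problem encodes $P$;*
- *if $P=\emptyset$, the optimal value is positive.*

**Theorem 3.** *The relaxation of any Potts problem on $G$ reduces, in time $2^{\kappa}$ times a polynomial, to an uncapacitated minimum-cost circulation problem with $s(G)$ nodes and $\kappa+1$ additional equations whose coefficients lie in $\{-1,0,1\}$. It has an optimal solution whose entries are multiples of $1/D$ for a positive integer $D\le n^{\kappa+1}$.*

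**Corollary 4.** $\ \lfloor\kappa/c\rfloor\le\operatorname{cap}(G)\le(\kappa+1)\log_2n+4$.

*Proof.* The first inequality is Theorem 2. For the second, the system $x_1=1$, $x_2=2^\ell$ has size $\ell+4$. If its solution is encoded on $G$, the optimum from Theorem 3 has two positive entries with ratio $2^\ell$. Both lie in $[1/D,1]$, so

$$2^\ell\le n^{\kappa+1}.\tag{5}$$

This gives the bound. $\square$

**Corollary 5.** *For a class $\mathcal G$ of connected graphs, the following are equivalent:*

1. *Every nonempty polytope of size $L$ is encoded on a graph from $\mathcal G$ whose number of vertices is polynomial in $L$.*
2. *For every $t$, the class contains a graph with $\kappa\ge t$ whose number of vertices is polynomial in $t$.*

*Proof.* Theorem 2 shows that 2 implies 1. Conversely, apply (5) with $\ell=Ct^2$ for a sufficiently large constant $C$, using $\log n=O(\log\ell)$. $\square$

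For two families we give explicit complexities.

**Theorem 6.** *LinIneq reduces to the Potts relaxation on a cycle with one chord. The output has $O(L)$ vertices, $O(L)$ labels, weights $2$ and unary costs in $\{-3,\dots,4\}$. It is constructed in time $O(L^2)$.*

A linear program needs two such instances, one for its constraints and one for its primal-dual optimality conditions.

**Theorem 7.** *Let $M\in\{0,1\}^{m\times q}$ have no zero column, with $m\ge2$. Solving $Mz=\mathbf 1$, $z\ge0$ reduces to the Potts relaxation on $K_{2,m}$ with $q+2$ labels. The output is constructed in time $O(mq)$, which is linear in the dense size of $M$.*

In §4 we encode polytopes on two kinds of graphs, called hosts, and prove Theorems 6 and 7. In §5 we find a large host as a minor of any graph with large $\kappa$, which proves Theorem 2. Theorem 3 is proved in §6.

## 4 Encoding a Polytope

Define the *weight* of a block $B$ as $|B|-2$, and the weight of a connected graph as the sum of the weights of its blocks. A connected graph $H$ is a *$t$-host* if it is of one of two kinds:

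- *Leafy:* $H$ is 2-connected and has a spanning tree with at least $t$ leaves.
- *Two-sided:* $H$ is the union of two connected graphs $H_1,H_2$, each of weight at least $t$, that share exactly one vertex.

### 4.1 Elementary Constructions

**Connected partitions.** For a family $\mathcal S=(S_k)_{k\in K}$ of connected sets in $G$, with repetitions allowed, let

$$Q(\mathcal S)=\Big\{y\in\mathbb R_+^K\ \Big|\ \sum_ky_k\mathbf 1_{S_k}=\mathbf 1_V\Big\}.$$

We associate with $\mathcal S$ the Potts problem

$$h_{uv}=2,\qquad g_u(k)=\begin{cases}-|N_u\setminus S_k|&\text{if }u\in S_k,\\ 1+|N_u\cap S_k|&\text{if }u\notin S_k.\end{cases}\tag{6}$$

**Lemma 8.** *For the costs (6), every feasible $\mu$ has $f(\mu)\ge0$. Equality holds if and only if $\mu_u(k)=y_k[\![u\in S_k]\!]$ for some $y\in Q(\mathcal S)$.*

*Proof.* Fix $k$ and write $S=S_k$, $a_u=\mu_u(k)$. The $k$-th term of (2) equals

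$$\sum_{u\notin S}a_u+\sum_{\substack{uv\in E\\ u,v\in S\ \text{or}\ u,v\notin S}}|a_u-a_v|+\sum_{\substack{uv\in E\\u\in S,\ v\notin S}}\big(|a_u-a_v|-a_u+a_v\big).$$

All summands are non-negative. Since $S$ is connected, they all vanish exactly when $a$ is zero outside $S$ and constant on $S$. Call this constant $y_k$. The normalization of $\mu$ then says that $y\in Q(\mathcal S)$. $\square$

**Lifting from a minor.** Let $H$ be a connected minor of $G$. As $G$ is connected, the branch sets of $H$ can be enlarged to a partition of $V$ into connected sets. Replacing each vertex of $H$ by its branch set turns a family of connected sets in $H$ into one in $G$ with the same polytope $Q$. It therefore suffices to construct $\mathcal S$ in a minor of $G$.

**Normal form.** For $M\in\{0,1\}^{m\times q}$, put

$$Z(M)=\{z\ge0\mid Mz=\mathbf 1\},$$

and let $N$ be $m$ plus the number of ones in $M$.

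The face in Theorem 1 has this form. Indeed, the second constraint of (1) can be rewritten as

$$\sum_\ell\mu_{uv}(k,\ell)+\sum_{k'\ne k}\mu_u(k')=1,$$

and the variables fixed to zero can be deleted. If no variable remains, the face is empty and we substitute a fixed infeasible system.

For each variable $z_j$, add a new variable $\bar z_j$ and two copies of the equation $z_j+\bar z_j=1$. This does not restrict $z_j$, which is at most $1$. The resulting matrix has $N=O(L)$ and satisfies:

- (M1) $m\ge2$ and every column contains at least two ones.
- (M2) $\sum_jz_j$, taken over all columns, is constant on $Z(M)$.

It remains to obtain $Z(M)$ as a scaled coordinate projection of some $Q(\mathcal S)$.

### 4.2 Encoding on a Leafy Host

Let $H$ be a leafy $m$-host with vertex set $W$. Identify the rows of $M$ with a set $X$ of $m$ leaves of a spanning tree, and let $X_j\subseteq X$ be the support of column $j$. The family $\mathcal S$ consists of

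$$W\setminus X_j\quad(j=1,\dots,q),\qquad W\setminus\{v\}\quad(v\in W\setminus X).\tag{7}$$

As $|W|\ge3$, we have $X\ne W$. The sets of the first kind are connected because only leaves were removed. Those of the second kind are connected because $H$ is 2-connected.

**Lemma 9.** *If $M$ has no zero column, $Q(\mathcal S)$ consists of the vectors with $y_j=\tau z_j$ and $y_v=\tau$, where $z\in Z(M)$ and*

$$\tau=\Big(\sum_jz_j+|W|-m-1\Big)^{-1}.\tag{8}$$

*Proof.* Write the sum of all entries of $y$ as $1+\tau$. A vertex is covered with total weight $1$ if and only if the sets missing it have total weight $\tau$. Thus $y\ge0$ lies in $Q(\mathcal S)$ exactly when

$$\sum_jM_{ij}y_j=\tau\quad(i\in X),\qquad y_v=\tau\quad(v\notin X).$$

Here $\tau\ge0$. If $\tau=0$, all entries of $y$ vanish, although their sum is $1$. Hence $\tau>0$, and $z_j=y_j/\tau$ defines a point of $Z(M)$. The definition of $\tau$ now reads $\tau(\sum_jz_j+|W|-m)=1+\tau$, which is (8). Conversely, every $z\in Z(M)$ has $\sum_jz_j\ge1$, so (8) is positive and defines a point of $Q(\mathcal S)$. $\square$

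Under (M2), $\tau$ is constant, so $Z(M)$ is a scaled projection of $Q(\mathcal S)$.

### 4.3 Encoding on a Two-Sided Host

Let $H=H_1\cup H_2$ be a two-sided host with vertex set $W$ and common vertex $r$. A *hole* is a set $D\subseteq W\setminus\{r\}$ whose complement is connected. Holes will represent variables. We first describe the equations they can be made to satisfy.

Deleting the edges of a block $B$ splits $H$ into $|B|$ components, one for each vertex of $B$. We call them the *$B$-fibers*. Every other block lies within one $B$-fiber. For a set $U$ of vertices of $B$, let $U^B$ be the union of their fibers. If $U$ is connected, so is $U^B$.

Let $r_B$ be the vertex of $B$ whose fiber contains $r$. Order the remaining vertices of $B$ as $v_1,\dots,v_p$ so that all the sets

$$\{r_B,v_1,\dots,v_i\},\qquad\{v_i,\dots,v_p,r_B\}$$

are connected. For a bridge this is trivial. For a 2-connected block, take an $st$-numbering [10] from $r_B$ to one of its neighbors, that is, an ordering in which every intermediate vertex has an earlier and a later neighbor. If $U$ is an interval of $v_1,\dots,v_p$, then $B-U$ is connected, so $U^B$ is a hole.

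A *slot* is a pair $(B,i)$ with $1\le i<p$. The number of slots on each side of $H$ equals the weight of that side. Define a linear map $\Phi$, with one coordinate per slot, by

$$(\Phi\xi)_{(B,i)}=\xi(v_i)-\xi(v_{i+1}),\qquad\xi\in\mathbb R^W.$$

The *signature* of a hole $D$ is $\Phi\mathbf 1_D$. The *filler* of $B$ is $R_B=\{v_1,\dots,v_p\}^B$. It is connected because $B-r_B$ is, and $\Phi\mathbf 1_{R_B}=0$.

**Lemma 10.** *Let $\mathcal S$ consist of the complements of holes $D_1,\dots,D_J$ and of all fillers. The projection of $Q(\mathcal S)$ onto its first $J$ coordinates is*

$$\Big\{y\in\mathbb R_+^J\ \Big|\ \sum_jy_j=1,\ \ \sum_jy_j\Phi\mathbf 1_{D_j}=0\Big\}.\tag{9}$$

*Proof.* The covering equation at $r$ is $\sum_jy_j=1$. Given this, the other covering equations say that

$$\xi=\sum_By_B\mathbf 1_{R_B},\qquad\text{where }\ \xi=\sum_jy_j\mathbf 1_{D_j}.\tag{10}$$

Applying $\Phi$ shows that (9) is necessary.

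Conversely, let $y$ belong to (9). In each block, $\xi$ is constant on $v_1,\dots,v_p$. Set $y_B=\xi(v_1)-\xi(r_B)$. A hole containing $r_B$ also contains $v_1$, because every path from $v_1$ to $r$ passes through $r_B$. Hence $y_B\ge0$. The difference of the two sides of (10) is constant on every block and zero at $r$, so it vanishes. $\square$

Let $e_a$ denote the unit vector of slot $a$.

**Lemma 11.** *Fix a side $H_i$.*

*(a) For every slot $a$ of $H_i$, there are holes in $H_i$ with signatures $e_a$ and $-e_a$.*

*(b) For any distinct slots $a,a'$ of $H_i$, there is a hole in $H_i$ with signature $\varepsilon e_a+\varepsilon'e_{a'}$ for some signs $\varepsilon,\varepsilon'\in\{-1,1\}$.*

*Proof.* A union of $B$-fibers has signature zero on the slots of other blocks. If it avoids $r$, it lies on the same side as $B$.

For (a), with $a=(B,j)$, take $\{v_1,\dots,v_j\}^B$ and $\{v_{j+1},\dots,v_p\}^B$. For (b), with slots $(B,j)$ and $(B,j')$ in the same block and $j<j'$, take $\{v_{j+1},\dots,v_{j'}\}^B$.

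Now let $a,a'$ belong to different blocks $B,B'$. The two holes given for $a$ are disjoint, and $B'$ lies in one $B$-fiber. So one of them, say $D=U^B$, misses $B'$. Similarly, choose a hole $D'$ for $a'$ that misses $B$.

Each $B'$-fiber in $D'$ is connected, meets $B'$ and misses $B$. It therefore lies in the $B$-fiber containing $B'$. Hence $D\cap D'=\emptyset$, and $D\cup D'$ has the required signature.

It remains to show that $D\cup D'$ is a hole. A vertex outside this union has a path to $B$ avoiding $D'$. Up to its first vertex in $B$, the path stays in one $B$-fiber, so it also avoids $D$. That first vertex lies in $B-U$, which is connected and misses $D\cup D'$. $\square$

The union of a hole in $H_1$ and a hole in $H_2$ is again a hole, and the two signatures add.

**The encoding algorithm.** Let $M$ satisfy (M1), and let $H$ be a two-sided $3N$-host.

1. Start with the homogeneous system $Mz-\tau\mathbf 1=0$, which has $N$ nonzero coefficients. Replace every occurrence of a variable, including $\tau$, by a separate copy. Arrange the copies of each variable cyclically and equate each copy with the next. By (M1), every variable has at least two copies. We obtain $m+N$ equations in $N$ copies, and each copy occurs in exactly three equations, with coefficients $\pm1$.

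2. Assign to every equation its own slot in $H_2$.

3. Consider a copy with coefficients $c_1,c_2,c_3$ in the equations assigned to slots $i_1,i_2,i_3$. Give it private slots $a_1,a_2,a_3$ in $H_1$ and $a_4$ in $H_2$. Let $\varepsilon,\varepsilon'$ be the signs that Lemma 11(b) provides for $a_1,a_2$. Create five holes with signatures

$$\begin{gathered}\varepsilon e_{a_1}+\varepsilon'e_{a_2}+e_{a_4},\qquad e_{a_3}-e_{a_4},\\ -\varepsilon e_{a_1}+c_1e_{i_1},\qquad-\varepsilon'e_{a_2}+c_2e_{i_2},\qquad-e_{a_3}+c_3e_{i_3}.\end{gathered}\tag{11}$$

4. Output the complements of these $5N$ holes, together with all fillers.

Each hole in (11) is a union of one hole from each side, so it exists by Lemma 11. We use $3N$ slots in $H_1$ and $m+2N\le3N$ slots in $H_2$.

In (9), the four private slots of a copy force its five holes to have equal weights. Take this common weight as the value of the copy. The equation slots then impose exactly the system of step 1. In any solution of that system, the sum of all copies is

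$$\sum_{i=1}^m\big((Mz)_i+\tau\big)=2m\tau.$$

The normalization in (9) is therefore equivalent to $10m\tau=1$. Keeping one coordinate for each $z_j$ projects $Q(\mathcal S)$ onto $Z(M)/(10m)$. In particular, $Q(\mathcal S)$ is empty exactly when $Z(M)$ is.

### 4.4 Complexity of Encoding

*Proof of Theorem 6.* Use Theorem 1(b) and the normal form to obtain $M$ with $N=O(L)$. Take a cycle of length $6N+4$ with a chord between opposite vertices. Contracting the chord gives two cycles of length $3N+2$ sharing a vertex, which is a two-sided $3N$-host. The algorithm produces $5N+2$ sets, each a union of $O(1)$ arcs. Lift them and apply Lemma 8. The table (6) has $O(N^2)$ entries, and they lie in $\{-3,\dots,4\}$ because all degrees are at most $3$. $\square$

*Proof of Theorem 7.* The graph $K_{2,m}$ is 2-connected. Take all edges at one vertex of its two-vertex part and one edge at the other. They form a spanning tree with $m$ leaves. The family (7) then has $q+2$ sets, and the costs (6) can be written in time $O(mq)$. By Lemmas 8 and 9, the optimal value is zero exactly when the system is feasible. In that case any optimum gives a solution $z_j=y_j/y_v$, where $v\notin X$. $\square$

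## 5 Finding a Host in a Given Graph

We first give two ways of producing minors with useful block structure.

**Lemma 12.** *If the blocks of a connected graph, apart from one heaviest block, have total weight at least $4t$, then the graph has a two-sided $t$-host as a minor.*

*Proof.* Contracting a whole block leaves the other blocks unchanged. If two blocks have weight at least $t$, contract all the others and we are done. Otherwise contract a heaviest block. Every block now weighs less than $t$, and the total is at least $4t$.

Root the graph at a vertex. A *branch* is a block together with all blocks below it in the block tree. If some branch weighs at least $2t$, choose a minimal such branch and contract its top block to a vertex $x$. Its child branches are now attached at $x$. Each weighs less than $2t$, and together they weigh more than $t$. If no branch weighs at least $2t$, the same holds for the branches attached at the root, which we then call $x$.

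Select some of these branches with total weight in $[t,2t)$. If one weighs at least $t$, take it alone. Otherwise add them one at a time until the weight reaches $t$. Let $H_1$ be their union and $H_2$ the union of the remaining blocks. Both are connected and they share only $x$. The weight of $H_2$ is at least $4t-t-2t=t$. $\square$

We say that a spanning tree *opens* a series class if it omits an edge of that class. Part (b) below uses the argument from Jaeger's 8-flow theorem [6].

**Lemma 13.** *Let $B$ be a 2-connected graph.*

*(a) If one spanning tree opens distinct series classes $F_1,\dots,F_p$, each of size at least $3$, then $B$ has a connected minor whose blocks are cycles of lengths $|F_1|,\dots,|F_p|$.*

*(b) There are three spanning trees such that every series class is opened by at least one of them.*

*Proof.* (a) Choose a non-tree edge $e_i\in F_i$ for each $i$. Its fundamental cycle contains $F_i$. For $j\ne i$ it avoids $e_j$, and hence all of $F_j$. Delete the other non-tree edges and contract the tree edges outside $\bigcup_iF_i$. The fundamental cycles become exactly the $F_i$. They are edge-disjoint and cover all remaining edges. So they are the only cycles of the minor, and they are its blocks.

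(b) Contract all but one edge of each series class. The contracted edges form a forest, because every cycle is a union of classes. The two edges of any 2-edge cut are in series, so the resulting multigraph has no cut with one or two edges. If it has one vertex, the forest is a spanning tree that opens every class.

Otherwise, doubling every edge makes the multigraph 6-edge-connected. By the theorem of Nash-Williams and Tutte [11,16], a $2j$-edge-connected multigraph has $j$ edge-disjoint spanning trees. We obtain three spanning trees such that each undoubled edge belongs to at most two of them. Adding the contracted forest to each gives the required trees of $B$. $\square$

**Proposition 14.** *Let $t\ge1$. Every connected graph with $\kappa\ge35t$ has a $t$-host as a minor, and such a minor can be found in polynomial time.*

*Proof.* Contracting bridges preserves simplicity and $\kappa$, so assume that $G$ has no bridge.

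*Step 1: passing to one block.* Let $B$ be a largest block. By Lemma 12, we may assume that the other blocks weigh less than $4t$ in total. Each other block $B'$ has at least three vertices, so $|B'|-1\le2(|B'|-2)$. Consequently

$$n=|B|+\sum_{B'\ne B}(|B'|-1)<|B|+8t.$$

Since $s(B)\le s(G)$, we get

$$|B|-s(B)>27t.\tag{12}$$

*Step 2: many leaves or long paths.* We use an exchange argument familiar from work on spanning trees with many leaves (see [7] for sharper bounds). Take a spanning tree $T$ of $B$, and exchange one edge at a time as long as this increases the number of leaves. If the final tree has at least $t$ leaves, $B$ is a leafy $t$-host. Assume it has $\ell<t$ leaves.

Call a vertex $u$ *deep* if all vertices at $T$-distance at most two from $u$, including $u$, have degree two in $T$. We claim that a deep vertex has degree two in $B$. Otherwise there is a non-tree edge $uv$. Let the tree path from $u$ to $v$ begin with $u,x,y$.

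- If $y=v$, replacing $ux$ by $uv$ makes $x$ a leaf and destroys no leaf.
- If $y\ne v$, replacing $xy$ by $uv$ makes $x$ and $y$ leaves and destroys at most one leaf.

Both cases contradict the choice of $T$.

The vertices whose tree degree differs from two split $T$ into at most $2\ell-3$ paths. In a path with $\lambda\ge6$ edges, the middle $\lambda-4$ edges are linked by deep vertices, so they are in series. Put $\omega(F)=\max\{|F|-2,0\}$. This function is monotone and superadditive on disjoint sets. Summing over the series classes of $B$ therefore gives

$$\sum_F\omega(F)\ge|B|-1-6(2\ell-3)\ge|B|-12t.$$

Let $F_0$ be a largest class. By (12),

$$\sum_{F\ne F_0}\omega(F)>15t.\tag{13}$$

*Step 3: turning classes into blocks.* Suppose that $\omega(F_1)\ge t$ for some $F_1\ne F_0$. Choose one edge from each of $F_0$ and $F_1$. They are not in series, so deleting both leaves $B$ connected. Some spanning tree thus opens both classes. Lemma 13(a) gives two cycles of weight at least $t$ sharing a vertex, which is a two-sided $t$-host.

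Otherwise every term of (13) is less than $t$. By Lemma 13(b), one spanning tree opens classes contributing more than $5t$ to this sum. Lemma 13(a) gives a minor of weight more than $5t$ whose blocks each weigh less than $t$. Lemma 12 applies to this minor.

Blocks, series classes, the exchanges and the tree packing can all be computed in polynomial time. $\square$

*Proof of Theorem 2.* By Theorem 1(a) and §4.1, $P$ is a scaled coordinate projection of $Z(M)$, where $M$ satisfies (M1) and (M2) and has $N=O(L)$. Choose $c$ so that $cL\ge105N$ for all inputs. Proposition 14 gives a $3N$-host as a minor of $G$. Depending on its kind, §4.2 or §4.3 yields a family $\mathcal S$ such that $Z(M)$ is a scaled coordinate projection of $Q(\mathcal S)$. The family has at most $5N+n=O(n)$ sets. Lift it to $G$ and apply Lemma 8. $\square$

## 6 Reducing the Relaxation to a Flow Problem

We now prove Theorem 3. Fix any Potts problem on $G$. Formula (2) defines a positively homogeneous, subadditive function $f$ on all of $\mathbb R^{V\times K}$.

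A *piece* is a connected set $S$ with a labeling in which the ends of every non-bridge edge of $G$ inside $S$ have equal labels. Its indicator $\chi\in\{0,1\}^{V\times K}$ is zero outside $S$, and its *cost* is $f(\chi)$. A set is *closed* if no bridge of $G$ has exactly one end in it. For a closed connected set $S$, let $\gamma(S)$ be the least cost of a piece on $S$, attained by $\chi_S$.

**Lemma 15.** *The relaxation has the same optimal value as*

$$\min\Big\{\sum_S\gamma(S)y_S\ \Big|\ y\ge0,\ \sum_Sy_S\mathbf 1_S=\mathbf 1_V\Big\},\tag{14}$$

*where $S$ ranges over the closed connected sets. If $y$ is optimal for (14), then $\sum_Sy_S\chi_S$ is optimal for the relaxation.*

*Proof.* If $y$ is feasible, then $\mu=\sum_Sy_S\chi_S$ is feasible, and subadditivity gives $f(\mu)\le\sum_S\gamma(S)y_S$.

Conversely, let $\mu$ be feasible. For each label $k$ and threshold $\theta\in(0,1)$, take the components of $\{u\mid\mu_u(k)>\theta\}$, labeled by $k$. Weight each resulting piece by the measure of the set of thresholds at which it occurs. Every vertex is covered with total weight $1$. No edge joins different components of a level set, and

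$$|a-a'|=\int_0^1\big|[\![a>\theta]\!]-[\![a'>\theta]\!]\big|\,d\theta\qquad(a,a'\in[0,1]).$$

Hence the total weighted cost of the pieces is $f(\mu)$.

Now process the bridges one at a time. For a bridge $uv$, the pieces containing $u$ but not $v$ have the same total weight $\alpha$ as the pieces containing $v$ but not $u$. Being connected, these two kinds of pieces lie on opposite sides of the bridge. If $\alpha>0$, replace them by all unions of one piece of each kind, giving weight $ww'/\alpha$ to the union of pieces with weights $w$ and $w'$.

Each union is a piece. Coverage is unchanged, and the cost does not increase. Afterwards no piece contains exactly one end of $uv$, and later unions preserve this property. At the end all pieces are closed, which gives a solution of (14) of cost at most $f(\mu)$. $\square$

*Proof of Theorem 3.* Write $s=s(G)$. If $G$ has a cycle, let $F$ be a largest series class and let $T$ be a spanning tree omitting an edge of $F$. The other $s-1$ edges of $F$ become bridges when that edge is deleted, so they belong to $T$. Orient $F$ along a cycle containing it. If $G$ is a tree, take $T=G$ and $F=\emptyset$. Orient the remaining tree edges arbitrarily.

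For a fixed vertex $r$, the equations of (14) are equivalent to

$$\sum_{S\ni r}y_S=1,\qquad\sum_S\big([\![u\in S]\!]-[\![v\in S]\!]\big)y_S=0\quad\text{for all }(u,v)\in T.\tag{15}$$

The rows of bridges vanish, because the sets are closed. There are $s-1$ rows of edges in $F$. The other tree edges number $n-1-\beta(G)-(s-1)=\kappa$. We call their rows, together with the row of $r$, the *side rows*.

Any two edges of $F$ form a cut, which the orienting cycle crosses in opposite directions. Their tails therefore lie on different sides. A connected set containing both tails must contain one of these two edges entirely. The same holds for the heads.

It follows that every column has at most one $+1$ and at most one $-1$ in the rows of $F$. After we append the negative of their sum, these rows are the flow conservation equations of a directed multigraph with $s$ nodes and one arc, possibly a loop, for each set $S$. Thus (14) is a circulation problem with $\kappa+1$ side rows.

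A set is determined by the tree edges having exactly one end in it and by whether it contains $r$. For a closed connected set, these edges include no bridge and at most two edges of $F$. There are thus at most $2^{\kappa+1}s^2$ candidates to enumerate. Each $\gamma(S)$ is found by dynamic programming, because contracting the non-bridge edges of $G$ inside $S$ leaves a tree. This proves the time bound.

Finally, take a basic optimal solution of (15). By Cramer's rule, its entries are multiples of $1/D$, where $D$ is the absolute determinant of a nonsingular submatrix of order at most $n$. Expand this determinant along its side rows. We get at most $n^{\kappa+1}$ terms. Each is a product of entries from $\{-1,0,1\}$ and a minor of the totally unimodular matrix formed by the rows of $F$. Hence $D\le n^{\kappa+1}$. The entries of $\sum_Sy_S\chi_S$ are also multiples of $1/D$. $\square$

Theorem 3 depends on the Potts form of the costs. Consider a triangle with labels $\mathbb Z_k$, where two edges enforce equality and the third enforces a shift by one. Here $\kappa=0$, but the only feasible unary pseudomarginals are $1/k$.

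The exponent in the bound on $D$ cannot be improved in general by more than a factor of about two.

**Proposition 16.** *On $K_{2,m}$, where $n=m+2$ and $\kappa=m$, some Potts relaxation has a unique optimum whose least common denominator is at least $m^{(1/2-o(1))m}$.*

*Proof.* Alon and Vũ [1] proved that there is a regular multi-hypergraph on $m$ vertices, of degree $\Delta=m^{(1/2-o(1))m}$, with no proper nonempty regular subhypergraph. Let $w$ be its vector of edge multiplicities and $M$ the incidence matrix of its distinct edges.

The point $w/\Delta$ is a convex combination of at most $2^m$ extreme points $z^i$ of $Z(M)$. Let $d_i$ be the least common denominator of $z^i$, and write $w=\sum_i\lambda_id_iz^i$ with $\lambda_i\ge0$. If $\lambda_i>1$, then $d_iz^i$ is a proper regular subhypergraph. Hence all $\lambda_i\le1$, and $\Delta=\sum_i\lambda_id_i$ shows that some $d_i\ge\Delta/2^m$.

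Restrict $M$ to the support of this $z^i$, so that $Z(M)$ is a single point. The problem of Theorem 7 then has a unique optimum, whose entries include $\tau$ and all $\tau z^i_j$. If $D$ is a common denominator of these entries, then $D\tau$ is a common denominator of $z^i$. So $D\ge D\tau\ge d_i$. $\square$

## 7 Conclusion

With an unrestricted number of labels, the expressive power of the Potts relaxation on a connected graph is determined by $\kappa$, up to a logarithmic factor. Planarity, treewidth two, maximum degree three and the presence of only two independent cycles do not prevent the encoding of arbitrary polytopes, even when they all hold together. A method that solves the relaxation exactly on all cycles with a chord would solve all linear programs, after a quadratic increase in size. For bounded $\kappa$, on the other hand, the relaxation is a flow problem with a bounded number of side constraints.

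Unlike the reductions of [14], our encodings do not preserve integer solutions, and their label sets grow with the input. We have not determined the capacity of a general graph when the number of labels is fixed. The logarithmic gap in Corollary 4 also remains. Proposition 16 shows that it cannot be closed merely by sharpening the bound on common denominators.

## References

1. Alon, N., Vũ, V.H.: Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. J. Combinatorial Theory A 79(1), 133–160 (1997)
2. Bartholdi, J.J., Orlin, J.B., Ratliff, H.D.: Cyclic scheduling via integer programs with circular ones. Operations Research 28(5), 1074–1085 (1980)
3. Chekuri, C., Khanna, S., Naor, J., Zosin, L.: A linear programming formulation and approximation algorithms for the metric labeling problem. SIAM J. Discrete Mathematics 18(3), 608–625 (2005)
4. De Loera, J.A., Onn, S.: All linear and integer programs are slim 3-way transportation programs. SIAM J. Optimization 17(3), 806–821 (2006)
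5. Dong, S., Lee, Y.T., Ye, G.: A nearly-linear time algorithm for linear programs with small treewidth: A multiscale representation of robust central path. In: Symp. on Theory of Computing (2021)
6. Jaeger, F.: Flows and generalized coloring theorems in graphs. J. Combinatorial Theory B 26(2), 205–216 (1979)
7. Kleitman, D.J., West, D.B.: Spanning trees with many leaves. SIAM J. Discrete Mathematics 4(1), 99–106 (1991)
8. Kleinberg, J., Tardos, É.: Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. J. ACM 49(5), 616–639 (2002)
9. Le Breton, M., Owen, G., Weber, S.: Strongly balanced cooperative games. Int. J. Game Theory 20, 419–427 (1992)
10. Lempel, A., Even, S., Cederbaum, I.: An algorithm for planarity testing of graphs. In: Theory of Graphs, pp. 215–232. Gordon and Breach (1967)
11. Nash-Williams, C.St.J.A.: Edge-disjoint spanning trees of finite graphs. J. London Mathematical Society 36, 445–450 (1961)
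12. Osokin, A., Vetrov, D.: Submodular relaxation for inference in Markov random fields. arXiv:1501.03771 (2015)
13. Průša, D., Werner, T.: Universality of the local marginal polytope. In: Conf. on Computer Vision and Pattern Recognition, pp. 1738–1743 (2013). Extended version: IEEE Trans. Pattern Analysis and Machine Intelligence 37(4) (2015)
14. Průša, D., Werner, T.: How hard is the LP relaxation of the Potts min-sum labeling problem? In: EMMCVPR 2015, LNCS 8932, pp. 57–70 (2015)
15. Průša, D., Werner, T.: LP relaxation of the Potts labeling problem is as hard as any linear program. IEEE Trans. Pattern Analysis and Machine Intelligence 39(7) (2017)
16. Tutte, W.T.: On the problem of decomposing a graph into $n$ connected factors. J. London Mathematical Society 36, 221–230 (1961)
17. Wainwright, M.J., Jordan, M.I.: Graphical models, exponential families, and variational inference. Foundations and Trends in Machine Learning 1(1–2), 1–305 (2008)
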